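# How precisely does a partition function determine its counts?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs distribution with energies in $\{0,\dots,n\}$ has counts $c_x$ and partition function $Z(\beta)=\sum_x c_xe^{\beta x}$. Harris and Kolmogorov showed how to estimate the counts and the partition ratios from samples, and that estimates of the counts yield estimates of all the ratios. We show that the converse fails, and we determine by how much.

Suppose two partition functions agree within a factor $e^{\pm\eta}$ at *every* real $\beta$. For log-concave counts, the largest possible log-ratio of corresponding counts is $(\pi B+o(1))/\log\log\frac1\eta$ as $\eta\to0$, where $B=0.2801\ldots$ is Bernstein's constant. Ultra-log-concave examples with $n=\tilde O(\log\frac1\eta)$ attain this. So, for large $n$, relative error $\varepsilon$ in the counts requires $e^{\Theta(1/\varepsilon)}$ *digits* of $Z$.

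For unrestricted counts, the precision needed to determine the counts of inverse-polynomial probability is $\eta=e^{-(4G/\pi+o(1))n}$, where $G$ is Catalan's constant. For real-rooted counts, the largest log-ratio is $\eta^{1/2+o(1)}$. The upper bounds are information-theoretic.

## 1 Introduction

Many approximate counting algorithms work by drawing samples from a Gibbs distribution. Let $\Omega$ be a finite set with Hamiltonian $H:\Omega\to\{0,\dots,n\}$. Its *counts*, *partition function* and *gross Gibbs distribution* are
$$c_x=|H^{-1}(x)|,\qquad Z(\beta)=\sum_xc_xe^{\beta x},\qquad \mu_\beta(x)=\frac{c_xe^{\beta x}}{Z(\beta)}.$$

Harris and Kolmogorov [HK24] study two tasks for an algorithm that can sample from $\mu_\beta$ for $\beta\in[\beta_{\min},\beta_{\max}]$. Write $Q(\beta)=Z(\beta)/Z(\beta_{\min})$ and $\bar c_x=c_x/Z(\beta_{\min})$. Let $\Delta(x)$ be the maximum of $\mu_\beta(x)$ over the interval, and let $q\ge\log Q(\beta_{\max})$ be a known bound.

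- $P^\eta_{\tt ratio\text{-}all}$ asks for a function $\hat Q$ with $|\log\hat Q-\log Q|\le\eta$ throughout the interval. Such a function is called *$\eta$-close*.
- $P^{\delta,\varepsilon}_{\tt count}$ asks for an estimate of each $\bar c_x$ with relative error at most $\varepsilon(1+\delta/\Delta(x))$. The estimate must be zero if $c_x=0$.

They give efficient algorithms for both tasks, and show that solving the second with $\delta=1/n$ also solves the first. Their count algorithms estimate partition ratios, and then return to the sampler to build histograms.

Could this last stage be removed, perhaps by computing the ratios more accurately? If so, every approximation algorithm for $Z$ would also approximate the counts. This would include deterministic algorithms, which need not come with a sampler.

To study this question, we call two count vectors $c,\tilde c$ **$\eta$-twins** if
$$|\log Z(\beta)-\log\tilde Z(\beta)|\le\eta\qquad\text{for all }\beta\in\mathbb R.$$
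Their **discrepancy** is $\max_x|\log c_x-\log\tilde c_x|$, taken over the indices where either count is non-zero. As in the lower bounds of [HK24], counts may be any non-negative reals. Throughout, we write
$$M=\log\tfrac1\eta,\qquad L=\log\log\tfrac1\eta.$$

We consider three settings, which correspond to the three applications in [HK24].

- The *general integer setting* has no restrictions. It covers independent sets.
- In the *log-concave setting*, the support is an interval and $c_x^2\ge c_{x-1}c_{x+1}$. Counts of connected subgraphs have the stronger property of ultra-log-concavity [ALOV24, BH20]. A vector is *ultra-log-concave* of order $n$ if $c_x/\binom nx$ is log-concave.
- In the *real-rooted setting*, $\sum_xc_x\lambda^x$ has only real roots. This holds for matchings [HL72].

### 1.1 Our contributions

Our main result concerns log-concave counts. These cannot oscillate or vanish between positive neighbours, so one might expect $Z$ to determine them well. It does determine them uniformly in $n$, but at a doubly logarithmic rate.

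Let $B=0.2801\ldots$ be Bernstein's constant (see Section 2), so that $\pi B=0.8801\ldots$.

**Theorem 1.** *Let $\gamma>0$, and let $\eta$ be sufficiently small in terms of $\gamma$.*

*(a) For every $n\ge ML^5$, there are positive ultra-log-concave $\eta$-twins on $\{0,\dots,n\}$ with discrepancy at least $(\pi B-\gamma)/L$.*

*(b) For every $n$, all log-concave $\eta$-twins have discrepancy at most $(\pi B+\gamma)/L$.*

For example, a fully polynomial approximation scheme can afford precision $\eta=n^{-C}$. This leaves an uncertainty of order $1/\log\log n$ in the counts. Even $\eta=\exp(-n^{0.99})$ leaves an uncertainty of order $1/\log n$.

In the general integer setting there is a threshold. Let $G=\sum_{j\ge0}(-1)^j/(2j+1)^2$ be Catalan's constant, and set $\kappa=4G/\pi=1.166\ldots$.

**Theorem 2.** *Let $n\ge2$.*

*(a) Let $0<\delta\le1/20$ and $\eta=(n+1)\exp\bigl(-(\kappa-38\delta\log\frac1\delta)n\bigr)$. There are $\eta$-twins on $\{0,\dots,n\}$ and an index $k$ with $\mu_0(k)\ge\delta$ but $\tilde c_k=0$. Both vectors satisfy $Z(0)\le3c_0$.*

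*(b) For $\eta\le1/2$, all $\eta$-twins on $\{0,\dots,n\}$ satisfy $|c_x-\tilde c_x|e^{\beta x}\le2\eta e^{\kappa n}Z(\beta)$ for all $x$ and $\beta$.*

Thus, for inverse-polynomial $\delta$, about $1.68n$ bits of $Z$ are necessary and sufficient to determine the counts with $\Delta(x)\ge\delta$ up to a constant factor. Sampling is much more informative. The instances in (a) have $q=2$ on the interval $[-\infty,0]$, so for constant $\delta$ and $\varepsilon$, the continuous-setting algorithm of [HK24] estimates their counts from $O(1)$ samples.

Real-rootedness restores a polynomial relationship, in which asymptotically half of the digits are lost.

**Theorem 3.** *Let $\gamma>0$, and let $\eta$ be sufficiently small in terms of $\gamma$.*

*(a) There are real-rooted $\eta$-twins with $n=O(M^2)$ and discrepancy at least $\eta^{1/2+\gamma}$.*

*(b) For every $n$, all real-rooted $\eta$-twins have discrepancy at most $\eta^{1/2-\gamma}$.*

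**Scope.** The examples in parts (a) agree on the whole real line, and hence on any interval $[\beta_{\min},\beta_{\max}]$. They are abstract count vectors; we do not claim that they come from graphs. Parts (b) assume agreement on the whole line, and we make no claim about the running time of recovering the counts.

**Earlier work.** The lower bounds of [HK24] concern the number of samples. For the partition ratio in the continuous setting, Guo et al. [GLYYZ26] have since proved the tight bound $\Omega(\min\{q\log n,q^2\}/\varepsilon^2)$. Neither result limits what can be deduced from the ratios once they are known.

Deterministic count estimation was raised for independent sets by Davies and Perkins [DP23]. Jain et al. [JPSS22] achieved it by evaluating $Z$ at *complex* arguments, using Barvinok's method [Bar16] and local central limit theorems. Our examples show that approximate real evaluations cannot replace these tools in a black-box way, even under ultra-log-concavity.

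The instability of Laplace inversion is classical [ES08], and Tauberian remainder theory studies such inversion under one-sided conditions [Kor04]. The closest phenomenon to Theorem 1 that we know is the logarithmic rate of polynomial approximation for the weight $e^{-|x|}$ [FGR78, Lub06, BK25]. Our example is a perturbation of this weight. We are not aware of earlier sharp bounds for log-concave or real-rooted sequences.

Several ingredients are borrowed:

- The measures dual to best approximation of $|x|$ are familiar from statistical lower bounds [LNS99, CL11].
- The exponential loss of digits under analytic continuation along a strip is discussed in [Tre20].
- Theorem 2(b) is a short application of the classical Bernstein comparison argument (see [RS02]), included to show that part (a) is sharp. The constant $e^{\kappa/2}$ also occurs in Boyd's inequality for factors of polynomials [Boy92].
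- The geometrically spaced roots in Theorem 3(a) follow Newman [New64].

### 1.2 Consequences for counting algorithms

The simplest ratio algorithm in [HK24] uses only the TPA process [HS14, Hub15]. A *TPA step* from $\beta$ draws $X\sim\mu_\beta$ and a unit exponential variable $Y$, and reveals only $\beta-Y/X$. Such steps suffice to solve $P^\varepsilon_{\tt ratio\text{-}all}$ at cost $O(q^2/\varepsilon^2)$. They are of little use for counts.

**Theorem 4.** *There are absolute constants $n_0,\varepsilon_0$ for which the following holds. Suppose $n\ge n_0$ and $[\beta_{\min},\beta_{\max}]\supseteq[-1,1]$. Consider either*

- *the general integer setting, with $\delta\le10^{-4}$, $\varepsilon<\frac12$ and $M=n$; or*
- *the log-concave setting, with $\delta\le\frac1{n+1}$, $\varepsilon\le\varepsilon_0$ and $M=\min\{e^{1/(5\varepsilon)},\,n/\log^5n\}$.*

*Then no algorithm solves $P^{\delta,\varepsilon}_{\tt count}$ with probability $2/3$ given only an arbitrary $e^{-M}$-close function $\hat Q$. An algorithm that solves it with probability $2/3$ from adaptively chosen TPA steps needs $\Omega(e^{M/2})$ steps in expectation on some instance.*

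Under a standard hypothesis, a separation persists when the algorithm is given a full description of the instance.

**Theorem 5.** *Suppose $\mathsf{UP}\cap\mathsf{coUP}\not\subseteq\mathsf{BPP}$. Then there is a family of instances with log-concave counts, with $\Omega$ recognizable and $H$ computable in polynomial time, for which $Z$ has an FPTAS at every rational $e^\beta$ but the counts have no FPRAS.*

### 1.3 Overview

Sections 3, 4 and 5 treat the three settings. Section 6 proves Theorems 4 and 5. We first describe the ideas informally.

**The log-concave setting.** Take $c_x\approx e^{-A|x|}$, centred at the count of interest. Then $Z$ is of moderate size only in the strip $|\operatorname{Re}\beta|<A$. If we know $M$ digits on the real axis, about $Me^{-\pi\theta/(2A)}$ digits remain at $\beta=i\theta$. So we learn the Fourier transform of $c$ only up to frequency $\omega\approx2AL/\pi$.

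We can hide a perturbation above this frequency, provided the curvature of $\log c$ pays for its second differences. The total curvature available is $2A$. The best use of this budget is dual to approximating $|x|$ by band-limited functions, and it changes the central count by $2AB/\omega\approx\pi B/L$. For the upper bound, we show that every log-concave vector can be tilted so that the same parameter $A$ controls both the strip and the local curvature.

**The general integer setting.** We place unit counts at $0$ and $n$, and hide an extremal oscillating polynomial beneath $1+\lambda^n$. Averaging over small rotations of $\lambda$ concentrates its coefficients on a short window.

**The real-rooted setting.** Here $\log(\tilde Z/Z)$ is analytic away from the negative $\lambda$-axis. We bound the difference of the two polynomials by averaging its logarithm against a measure close to a symmetric measure on the real line. Half of that measure lies on the positive axis, where the relative difference is $\eta$. This gives the exponent $1/2$.

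## 2 Preliminaries

We write $\nabla^2f(x)=f(x+1)-2f(x)+f(x-1)$ and $y^\pm=\max\{\pm y,0\}$. Count vectors may be indexed by any finite interval of integers.

We may shift or reflect the indices of both twins, scale both by a constant, or *tilt* both by $c_x\mapsto c_xe^{tx}$. These operations preserve the twin property, the discrepancy, log-concavity and real-rootedness.

Letting $\beta\to\pm\infty$ shows that the supports of twins have the same endpoints, and that the log-counts there differ by at most $\eta$. So only interior indices matter for Theorems 1(b) and 3(b).

In Sections 3 and 5 we fix a small constant $\gamma$ and let $\eta\to0$. Implicit constants may depend on $\gamma$, but never on $n$ or on the count vectors. A quantity is *negligible* if it is $O(L^{-p})$ for every fixed $p$. It suffices to prove the theorems with $\gamma$ replaced by an absolute constant multiple of $\gamma$.

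### 2.1 Bernstein's constant

Let $e_m$ be the least uniform error in approximating $|x|$ on $[-1,1]$ by a polynomial of degree at most $m$. We use two theorems of Bernstein [Ber14, Ber38]; see also [Gan02], and [VC85] for the numerical value.

- The limit $B=\lim_{m\to\infty}me_m$ exists.
- There is an entire function $g$ of exponential type at most $1$ with $\bigl||x|-g(x)\bigr|\le B$ for all real $x$.

We need the following two consequences, which are proved in Appendix A.

**Lemma 6.** *Let $m\to\infty$ and $N=m^4$. There is a $1$-Lipschitz function $\psi:\mathbb Z\to\mathbb R$, vanishing for $|x|\ge N$, such that:*

*(a) the sequence $\nu=\nabla^2\psi$ has $\sum_x\nu_x^+=1$;*

*(b) $\sum_x\psi(x)p(x)=0$ for every polynomial $p$ of degree at most $m-2$;*

*(c) $\psi(0)\ge(B-o(1))N/m$.*

**Lemma 7.** *For every $\gamma>0$ there is a continuous function $E:\mathbb R\to\mathbb R$ with $|E|\le B+\gamma$ and $E''=2\delta_0-2\varphi$ as distributions. Here $\delta_0$ is the unit point mass, and $\varphi$ is a Schwartz function whose Fourier transform is supported in $[-1,1]$. Away from the origin, $E$ is smooth, and it decays faster than any power together with all its derivatives.*

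## 3 Bounds in the log-concave setting

### 3.1 Constructing the perturbation

Fix $\gamma\in(0,\frac1{10})$ and define
$$m=\lfloor L^{1/3}\rfloor,\quad N=m^4,\quad\omega=\frac mN,\quad b=\frac{L}{(1-2\gamma)\omega},\quad A=\frac{(1-\gamma)\pi}{2b},\quad R=\Bigl\lceil\frac M{\gamma A}\Bigr\rceil.$$
Then $A=\Theta(L^{-2})$, $AN=\Theta(L^{-2/3})$ and $R=\Theta(ML^2)$.

Let $\psi,\nu$ be as in Lemma 6, and note that $|\psi|\le N$. Our first step makes the Laplace transform of $\psi$ smaller than $\eta$ near the origin, while barely changing $\psi$.

**Proposition 8.** *There are a real sequence $u$ supported on $[-R,R]$ and a negligible $\rho$ such that:*

*(a) $|u_x-\psi(x)|\le\rho e^{-A|x|}$ for all $x\in\mathbb Z$;*

*(b) $|\sum_xu_xe^{\beta x}|\le\rho\eta$ for all real $\beta$ with $|\beta|\le(1-\gamma)A$.*

*Proof.* Let $S$ be the strip $|\operatorname{Re}\beta|\le A$, and let $\Psi(\beta)=\sum_x\psi(x)e^{\beta x}$. Since $AN=o(1)$, we have $|\Psi|=O(N^2)$ on $S$.

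Suppose $\beta\in S$ and $|\operatorname{Im}\beta|\le(1-\gamma)\omega$. Inside the ellipse with foci $\pm1$ and semi-axes $\cosh\gamma$ and $\sinh\gamma$, the function $t\mapsto e^{\beta Nt}$ has modulus $O(e^{(1-\gamma)m\sinh\gamma})$. A function that is analytic and bounded by $1$ there differs from its degree-$j$ Chebyshev truncation by at most $2e^{-\gamma j}/(e^\gamma-1)$ on $[-1,1]$ [Tre13, Theorem 8.2]. Since $(1-\gamma)\sinh\gamma-\gamma\le-\gamma^2/2$, Lemma 6(b) gives
$$|\Psi(\beta)|=O(N^2e^{-\gamma^2m/2})\qquad\text{for }\beta\in S,\ |\operatorname{Im}\beta|\le(1-\gamma)\omega.\tag{1}$$
This is negligible.

Now define
$$K(\beta)=\exp\Bigl(-M\sum_{j\in\mathbb Z}\frac1{\cos(b(\beta+2\pi ij))}\Bigr).$$
We have $\operatorname{Re}\cos(s+it)=\cos s\cosh t$ and $|\cos(s+it)|\ge|\sinh t|$. So the series converges locally uniformly for $|\operatorname{Re}\beta|<\pi/(2b)$, and every term has positive real part there. Hence $K$ is analytic and $2\pi i$-periodic on a neighbourhood of $S$, with $|K|\le1$. For real $\beta\in S$, the term $j=0$ gives $|K(\beta)|\le e^{-M}=\eta$.

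If $(1-\gamma)\omega\le|\operatorname{Im}\beta|\le\pi$, the series is $O(e^{-b(1-\gamma)\omega})=O(e^{-(1+\gamma)L})$. As $M=e^L$, this gives $|K-1|=O(e^{-\gamma L})$ in that range. Together with (1) and periodicity, we conclude that $\Psi K-\Psi$ is negligible, uniformly on $S$.

Expand $\Psi K=\sum_{x\in\mathbb Z}u_xe^{\beta x}$ as a Laurent series in $e^\beta$. The coefficients are real by conjugation symmetry. Cauchy's estimate on the lines $\operatorname{Re}\beta=\pm A$ gives (a).

Finally, set $u_x=0$ for $|x|>R$. This preserves (a), since $R>N$. For real $|\beta|\le(1-\gamma)A$, the truncated sum has modulus at most
$$\eta|\Psi(\beta)|+\rho\sum_{|x|>R}e^{-\gamma A|x|}\le\eta\bigl(|\Psi(\beta)|+O(\rho/A)\bigr).$$
By (1), the last factor is negligible. Enlarging $\rho$ gives (b). ∎

### 3.2 Constructing the twins

Set $a=(1-4\gamma)A$, and define
$$v_x=2a(1+\gamma)\nu_x^++L^{1/3}A^2\,\mathbf 1[|x|\le N]+A^3e^{-\gamma A|x|},\qquad V(x)=\tfrac12\sum_yv_y\bigl(|x-y|-|y|\bigr).$$
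Then $V(0)=0$ and $\nabla^2V=v$. The last two terms of $v$ have total mass $o(A)$. So $V$ is convex, with Lipschitz constant at most
$$\tfrac12\sum_xv_x=(1+\gamma)a+o(A)\le(1-3\gamma)A.\tag{2}$$

Let $n\ge ML^5$ and $k=\lfloor n/2\rfloor$. We index the counts by $-k\le x\le n-k$, and put $e^{-W(x)}=\binom n{k+x}/\binom nk$. The two vectors are
$$c_x=e^{-V(x)-W(x)},\qquad\tilde c_x=c_x+2au_x.$$

We have $0\le W(x)=O(x^2/n)$ for $|x|\le n/4$. Let $R'=\lceil2R/\gamma\rceil$. Since $R'/n=O(L^{-3})=o(A)$,
$$0\le W(x)\le\gamma A|x|\qquad\text{for }|x|\le R'.\tag{3}$$

**Proposition 9.** *Both $c$ and $\tilde c$ are positive and ultra-log-concave.*

*Proof.* For $c$ this follows from the convexity of $V$. For $\tilde c$, let $f=e^{-V}$ and $p_x=2au_xe^{W(x)}$. We must show that $f+p$ is positive and log-concave.

The quantity $e^{W(x)}-1$ is negligible for $|x|\le N$. So Proposition 8(a) and (3) give
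$$p=2a\psi+r,\qquad|r_x|\le\rho'e^{-(1-\gamma)A|x|},$$
where $\rho'$ is negligible. By (2), $f_x\ge e^{-(1-3\gamma)A|x|}$. As $aN=o(1)$, it follows that $|p_x|=o(f_x)$ uniformly in $x$. This proves positivity.

Fix $x$ and let $t=\frac12(V(x+1)-V(x-1))$, so that $|t|\le A$. For a sequence $g$, define the linear functional
$$\mathcal Tg=e^tg_{x+1}+e^{-t}g_{x-1}-2g_x.$$
If $g$ is positive and $\mathcal Tg\le0$, then $g_{x-1}g_{x+1}\le g_x^2$ by the AM–GM inequality. Our choice of $t$ gives
$$\mathcal Tf=2f_x(e^{-v_x/2}-1)=-(1-o(1))f_xv_x.$$
It remains to check that this negative term outweighs $2a\mathcal T\psi+\mathcal Tr$.

For $|x|>N$ we have $\mathcal T\psi=0$. For $|x|\le N$,
$$\mathcal T\psi=\nu_x+\sinh t\,\bigl(\psi(x+1)-\psi(x-1)\bigr)+(\cosh t-1)\bigl(\psi(x+1)+\psi(x-1)\bigr)\le\nu_x^++O(A).$$
In this range $f_x\ge1-o(1)$, so the first two terms of $v_x$ absorb $2a\mathcal T\psi\le2a\nu_x^++O(A^2)$.

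For every $x$, we have $|\mathcal Tr|=O(\rho')e^{-(1-\gamma)A|x|}\le\frac12f_xA^3e^{-\gamma A|x|}$. This is absorbed by the third term of $v_x$. Hence $\mathcal T(f+p)\le0$. ∎

**Proposition 10.** *The vectors $c,\tilde c$ are $\eta$-twins.*

*Proof.* It suffices to show $|\tilde Z-Z|\le\frac\eta2Z$ on $\mathbb R$. For $|\beta|\le(1-\gamma)A$, this follows from Proposition 8(b) and $Z\ge c_0=1$.

Suppose $|\beta|\ge(1-\gamma)A$. By Proposition 8(a), $2a\sum_x|u_x|=O(AN^2)\le L$, and so $|\tilde Z(\beta)-Z(\beta)|\le Le^{R|\beta|}$. On the other hand, applying (2) and (3) to the count at $R'$ or $-R'$ gives
$$Z(\beta)\ge e^{R'(|\beta|-(1-2\gamma)A)}\ge e^{\gamma R'|\beta|}\ge e^{2R|\beta|}.$$
The relative difference is therefore at most $Le^{-R|\beta|}\le Le^{-2M}\le\eta/2$. ∎

Finally, Lemma 6(c) and Proposition 8(a) give
$$\frac{\tilde c_0}{c_0}-1=2au_0\ge\frac{2a(B-o(1))}\omega\ge(1-7\gamma-o(1))\frac{\pi B}L.$$
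Taking logarithms proves Theorem 1(a).

For later use, note that in both vectors the counts at $x=0,\pm1$ are $1+o(1)$. So for each vector, the central index is a mode of $\mu_\beta$ for some $\beta\in[-1,1]$, and has probability at least $1/(n+1)$ there.

### 3.3 The matching upper bound

Let $c,\tilde c$ be log-concave $\eta$-twins, and consider an interior point of their common support. By shifting, scaling and exchanging the vectors, we may assume that this point is $0$ and that $\tilde c_0\le c_0=1$. Write $V=-\log c$ and $\tilde V=-\log\tilde c$, with value $+\infty$ off the support.

Let $T\ge2$ be a large constant, depending only on $\gamma$, and define
$$s_\pm=\min_{x\ge1}\frac{V(\pm x)+T}x.$$
These are finite, and $s_++s_->0$ by convexity. Tilting changes $s_+$ and $s_-$ by opposite amounts. So we may assume that they have a common value, which we now denote by $A>0$.

Then $V(x)\ge A|x|-T$ for all $x$, with equality at some points $x_-<0<x_+$. By convexity, $V$ is $A$-Lipschitz on $[x_-,x_+]$, and hence $V(x)\ge-A|x|$ everywhere. We obtain
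$$c_x\le\min\{e^{A|x|},e^{T-A|x|}\},\qquad|x_\pm|\ge\frac T{2A}.\tag{4}$$

Set $d=c-\tilde c$, $D=Z-\tilde Z$ and $\omega=\frac2\pi(1-\gamma)^2AL$. Our goal is to bound $d_0$.

**Proposition 11.** *For $|\theta|\le\omega$ we have $|D(i\theta)|\le O(1+1/A)\exp(-e^{\gamma L})$.*

*Proof.* Let $A'=(1-\gamma)A$. By (4) and the twin property, there is $C=O(1+1/A)$ such that $|D|\le C$ for $|\operatorname{Re}\beta|\le A'$, and $|D|\le\eta C$ on $[-A',A']$.

The function $D(\beta)\exp(Me^{i\pi\beta/(2A')})$ is bounded and analytic on the half-strip $|\operatorname{Re}\beta|\le A'$, $\operatorname{Im}\beta\ge0$. Its modulus is at most $C$ on the boundary, and hence everywhere by the Phragmén–Lindelöf principle. With conjugation symmetry, this gives $|D(i\theta)|\le C\exp(-Me^{-\pi|\theta|/(2A')})$. The claim follows from $M=e^L$. ∎

If $\omega\ge\pi$, then $1/A=O(L)$, so $d_0=\frac1{2\pi}\int_{-\pi}^\pi D(i\theta)\,d\theta$ is negligible and we are done. Assume from now on that $\omega<\pi$. Then $A=O(1/L)$, and
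$$\int_{-\omega}^\omega|D(i\theta)|\,d\theta\ \text{ is negligible},\qquad\sum_x|d_x|=O(1/A).\tag{5}$$
Let $h=\lceil1/(A\sqrt L)\rceil$, so that $Ah=o(1)$ and $\omega h=\Theta(\sqrt L)$. By (4), $[-h,h]\subseteq[x_-,x_+]$.

**Proposition 12.** *We have $\sum_{|x|<h}|\nabla^2d_x|\le(4+2\gamma+o(1))A$.*

*Proof.* We first show that $\tilde V$ is $(1+\gamma)A$-Lipschitz on $[-h,h]$. Let $s$ be its largest absolute increment there. By convexity, and after reflecting if necessary, $s=\tilde V(h)-\tilde V(h-1)$. Since $\tilde V(0)\ge0$, we get $\tilde V(h)\ge-sh$, and so $\tilde V(x)\ge s(x-2h)$ for $x\ge h$.

Suppose $s>(1+\gamma)A$. Splitting the sum at $x=2h$, and bounding $\tilde Z(0)\le2Z(0)$ by (4), we find
$$\tilde Z(A)\le e^{2Ah}\Bigl(\tilde Z(0)+\sum_{j\ge0}e^{-\gamma Aj}\Bigr)\le\frac{C_0(e^{T/2}+1/\gamma)}A$$
for an absolute constant $C_0$. However, the Lipschitz bound on $V$ gives
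$$Z(A)\ge\sum_{0\le j\le1/A}c_{x_+-j}\,e^{A(x_+-j)}\ge\sum_{0\le j\le1/A}e^{T-2Aj}\ge\frac{e^{T-2}}A.$$
For $T$ large in terms of $\gamma$, this contradicts the twin property.

It follows that $c_x,\tilde c_x\le1+o(1)$ on $[-h,h]$. For $|x|<h$, Taylor expansion gives $\nabla^2c_x=c_x(-\nabla^2V(x)+O(A^2))$, and likewise for $\tilde c$. The second differences of $V$ and $\tilde V$ are non-negative, and their sums over $|x|<h$ telescope to at most $2A$ and $2(1+\gamma)A$ respectively. The error terms sum to $O(hA^2)=o(A)$. ∎

*Proof of Theorem 1(b).* Take $E,\varphi$ from Lemma 7, and let $E_\omega(x)=E(\omega x)/\omega$. Let $\Lambda(x)=(1-|x|)^+$, and let $\Phi$ be the convolution of $\Lambda$ with $\omega\varphi(\omega\,\cdot)$. Then $\nabla^2E_\omega=\Lambda*E_\omega''=2\Lambda-2\Phi$. Summing against $d$ over the integers gives
$$2d_0=\sum_xd_x\nabla^2E_\omega(x)+2\sum_xd_x\Phi(x).$$
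The Fourier transform $\hat\Phi$ is $O(1)$ and is supported in $[-\omega,\omega]$. So $\sum_xd_x\Phi(x)=\frac1{2\pi}\int\hat\Phi(\theta)D(i\theta)\,d\theta$ is negligible by (5).

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Split $E_\omega=E_1+E_2$, where $E_1(x)=E_\omega(x)\zeta(x/h)$.

The function $E_2$ is smooth and vanishes for $|x|\le h/2$. By the decay in Lemma 7, $|E_2''|=O(\omega(\omega h)^{-p})$ for every fixed $p$. By (5), its contribution is $O((\omega/A)L^{-p/2})=O(L^{1-p/2})$, which is negligible.

For $E_1$, summation by parts and Proposition 12 give
$$\sum_xd_x\nabla^2E_1(x)=\sum_{|x|<h}E_1(x)\nabla^2d_x\le\frac{B+\gamma}\omega\,(4+2\gamma+o(1))A.$$
Substituting the value of $\omega$, we conclude that
$$d_0\le\frac{\pi(B+\gamma)(1+\gamma/2+o(1))}{(1-\gamma)^2L}.$$
Since $\log(c_0/\tilde c_0)=-\log(1-d_0)$, the theorem follows. ∎

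## 4 Bounds in the general integer setting

From now on we use the variable $\lambda=e^\beta$, and write $P(\lambda)=\sum_xc_x\lambda^x$ and $\tilde P(\lambda)=\sum_x\tilde c_x\lambda^x$. Define
$$F(y)=\prod_{j=1}^n(y^2+2y\cos\phi_j+1)=\sum_{j=0}^{2n}f_jy^j,\qquad\phi_j=\frac{(2j-1)\pi}{4n}.$$
Its coefficients are positive and palindromic. Its roots are the roots of $y^{4n}+1$ in the left half-plane, so
$$|F(iw)|^2=1+w^{4n}\qquad\text{for real }w.\tag{6}$$

The function $\log(2+2\cos\phi)=2\sum_{j\ge1}(-1)^{j-1}\cos(j\phi)/j$ has average $\kappa$ on $[0,\pi/2]$. Its second derivative there lies in $[-1,0]$. The midpoint rule therefore gives
$$\kappa n\le\log F(1)\le\kappa n+\frac{\pi^2}{96n}.\tag{7}$$

*Proof of Theorem 2(a).* Let $D_0(\lambda)=\sum_{j=0}^n(-1)^jf_{2j}\lambda^j$, so that $D_0(-y^2)=\frac12(F(y)+F(-y))$. Let $s=6\pi\delta<1$. We claim that
$$|D_0(\lambda e^{i\alpha})|\le(1+\lambda^n)\,e^{38\delta\log(1/\delta)n}\qquad\text{for }\lambda\ge0,\ |\alpha|\le s.\tag{8}$$

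Since $F$ is palindromic, we may assume $\lambda\le1$. Then $\lambda e^{i\alpha}=-y^2$ for some $y$ with $|y-i\sqrt\lambda|\le s/2$. The conjugate pairs of roots of $F$ lie at distances $\sin\phi_j\ge j/(2n)$ from the imaginary axis, for $j=1,\dots,n$. Hence
$$\frac{|F(\pm y)|}{|F(\pm i\sqrt\lambda)|}\le\prod_{j=1}^n\Bigl(1+\frac{sn}j\Bigr)^2\le\exp\Bigl(2n\int_0^1\log(1+s/t)\,dt\Bigr)\le e^{2ns\log(2e/s)}.$$
Together with (6), this proves (8).

Let $k$ maximize $f_{2k}$. Since $F(-1)>0$, we have $f_{2k}\ge F(1)/(2n+2)\ge e^{\kappa n}/(2n+2)>1$. In particular, $0<k<n$.

Let $w(\alpha)=(1-|\alpha|/s)^+/s$ be the triangular probability density. Its Fourier coefficients $\hat w(j)=\int w(\alpha)e^{ij\alpha}d\alpha$ are non-negative and sum to $2\pi w(0)=1/(3\delta)$. Define
$$d_j=3\delta\,(-1)^{j-k}\,\hat w(j-k)\,\frac{f_{2j}}{f_{2k}}\qquad(0\le j\le n).$$
Then $d_k=3\delta$ and $\sum_j|d_j|\le1$. For $\lambda\ge0$, the bound (8) gives
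$$\Bigl|\sum_jd_j\lambda^j\Bigr|=\frac{3\delta}{f_{2k}}\Bigl|\int D_0(\lambda e^{i\alpha})e^{-ik\alpha}w(\alpha)\,d\alpha\Bigr|\le\eta(1+\lambda^n).$$

Now take
$$P=1+\lambda^n+\sum_jd_j^+\lambda^j,\qquad\tilde P=1+\lambda^n+\sum_jd_j^-\lambda^j.$$
On the positive axis, $|\log P-\log\tilde P|\le|P-\tilde P|/(1+\lambda^n)\le\eta$. Moreover, $P(1),\tilde P(1)\le3$, both constant terms are at least $1$, and we have $c_k=3\delta$ and $\tilde c_k=0$. ∎

*Proof of Theorem 2(b).* By tilting and scaling, assume $\beta=0$ and $P(1)=1$. Then $P(\lambda)\le\max\{1,\lambda^n\}$ for $\lambda\ge0$.

Let $D=\tilde P-P$. The rational function $D(-y^2)/F(y)$ has no poles in the closed right half-plane, and it is bounded at infinity. By (6), its modulus is at most $e^\eta-1$ on the imaginary axis, and hence throughout the half-plane. Taking $|y|=1$ shows that $|D|\le(e^\eta-1)F(1)$ on the unit circle. By (7), this is at most $2\eta e^{\kappa n}$. Cauchy's estimate gives the same bound for each coefficient of $D$. ∎

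## 5 Bounds in the real-rooted setting

### 5.1 Constructing the twins

*Proof of Theorem 3(a).* Let $\tau=\pi^2/((1+\gamma)M)$, $J=\lceil2M/\tau\rceil+3$ and $r_j=e^{j\tau}$. Let $\epsilon=\frac12e^{-\pi^2/(2\tau)}=\frac12\eta^{(1+\gamma)/2}$. Define
$$P(\lambda)=\prod_{|j|\le J}(\lambda+r_j),\qquad F(\lambda)=\lambda\prod_{|j|\le J,\ j\ne0,1}(\lambda-r_j),\qquad\tilde P=P+\epsilon F.$$
Both $P$ and $\tilde P$ are monic of degree $2J+1=O(M^2)$.

We use the function $\ell(y)=-\log\tanh(y/2)$. It is positive, decreasing and convex on $(0,\infty)$, with integral $\pi^2/4$. For $\lambda=e^t$, we have $|\lambda-r_j|/(\lambda+r_j)=e^{-\ell(|t-j\tau|)}$.

*Real roots.* Consider the $2J+2$ points $t=(j+\frac12)\tau$ with $-J-1\le j\le J$. At each of them, convexity of $\ell$ gives
$$-\log\frac{|P(-\lambda)|}{P(\lambda)}\le2\sum_{j\ge0}\ell\bigl((j+\tfrac12)\tau\bigr)\le\frac{\pi^2}{2\tau}.$$
Also $|F(-\lambda)|\le P(\lambda)$. So $\tilde P(-\lambda)$ has the sign of $P(-\lambda)$ at these points, and these signs alternate. Hence all $2J+1$ roots of $\tilde P$ are negative, and its coefficients are positive.

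*The twin property.* For $\lambda=e^t$,
$$\frac{|F(\lambda)|}{P(\lambda)}\le e^{-|t|}\exp\Bigl(-\sum_{j\ne0,1}\ell(|t-j\tau|)\Bigr).$$
If $|t|\ge M$, this is at most $\eta$. Otherwise, on each side of $t$ and for $1\le i\le M/\tau$, the $i$-th nearest of the remaining nodes $j\tau$ is within distance $(i+2)\tau$. The sum is then at least
$$\frac2\tau\int_{3\tau}^M\ell(y)\,dy=\frac{\pi^2}{2\tau}-O(\log M).$$
In either case $\epsilon|F|/P\le\eta/2$, so $P$ and $\tilde P$ are $\eta$-twins.

*The discrepancy.* We have $\sum_x|\tilde c_x-c_x|\ge\epsilon|F(-1)|=\epsilon P(1)/(2+2r_1)\ge\epsilon P(1)/5$. So some $x$ has $|\tilde c_x/c_x-1|\ge\epsilon/5$. For small $\eta$, this gives discrepancy at least $\eta^{1/2+\gamma}$. ∎

### 5.2 An averaging measure

For $\lambda\in\mathbb C\setminus\{0\}$ and a parameter $\tau>0$, define
$$\vartheta(\lambda)=1-\frac{|\arg\lambda|}\pi,\qquad\lambda^*=|\lambda|\exp\bigl(i\min\{|\arg\lambda|,\pi-\tau\}\bigr).$$
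We use standard facts about subharmonic functions and their Riesz measures; see [Ran95].

**Lemma 13.** *Let $|\lambda_0|=1$ and $\gamma>0$. There are $\tau\in(0,\gamma)$ and a probability measure $\nu$, with compact support in $\mathbb C\setminus\{0\}$, such that:*

*(a) $\log|D(\lambda_0)|\le\int\log|D|\,d\nu$ for every polynomial $D$;*

*(b) $\int\vartheta\,d\nu\ge\frac12-\gamma$;*

*(c) $\int\log|\lambda^*+r|\,d\nu(\lambda)\le\log(1+r)+\gamma r/(1+r)^2$ for all $r>0$.*

*Proof.* Let $U(x)=\log(1+|x|)$ on $\mathbb R$, and extend $U$ to both half-planes by the Poisson integral. Then $U$ is continuous and even, and $U(w)=\log|w|+U(1/w)$.

For $|z|=1$, the function $\log|w-z|$ is at most its own Poisson extension, and hence at most $U(w)$. Maximizing over $z$ gives $U(w)\ge\log(1+|w|)$, with equality on $\mathbb R$. The right side is subharmonic, so $U$ has the sub-mean-value property at real points. Thus $U$ is subharmonic on $\mathbb C$.

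The Riesz measure $\nu_0$ of $U$ is supported on $\mathbb R$ and is symmetric. It has mass one because $U(w)-\log|w|\to0$ at infinity. It has no atom at $0$ because $U(0)$ is finite. Therefore $\int\vartheta\,d\nu_0=\frac12$.

For $t>0$, let $U_t(w)=\max\{U(w)-t,\ \log|w-\lambda_0|\}$. This function is subharmonic, and it equals $\log|w-\lambda_0|$ near $0$ and near $\infty$. So $U_t(w)=\int\log|\lambda-w|\,d\nu_t(\lambda)$ for a probability measure $\nu_t$ with compact support in $\mathbb C\setminus\{0\}$.

As $U-t\le U_t\le U$, the measures $\nu_t$ converge vaguely to $\nu_0$ when $t\to0$. The function $\vartheta$ is continuous and non-negative on $\mathbb C\setminus\{0\}$, so (b) holds for $\nu=\nu_t$ with $t$ small. Summing the inequality $\log|\lambda_0-w|\le U_t(w)$ over the roots $w$ of $D$ gives (a).

For (c), first note that $\int\log|\lambda+r|\,d\nu=U_t(-r)\le\log(1+r)$. Choose $S$ so that $\nu$ is supported in $2/S\le|\lambda|\le S/2$.

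If $r\notin[1/S,S]$, replacing $\lambda$ by $\lambda^*$ changes $\log|\lambda+r|$ by $O(S\tau\min\{r,1/r\})$. So (c) holds for all such $r$ when $\tau$ is small.

On $[1/S,S]$, the left side of (c) is continuous in $r$, and it decreases to $U_t(-r)$ as $\tau\downarrow0$. The open sets on which (c) holds strictly thus increase and cover this compact interval. One of them already covers it. ∎

### 5.3 The matching upper bound

Let $P,\tilde P$ be real-rooted $\eta$-twins. After dividing by a power of $\lambda$, we may assume that all roots are negative. Fix an interior index $k$. By Newton's inequalities $c$ is log-concave, so we may tilt to make $c_k$ its largest entry, and scale so that $P(1)=1$. Write
$$P(\lambda)=\prod_j\frac{\lambda+r_j}{1+r_j},\qquad\sigma^2=\sum_j\frac{r_j}{(1+r_j)^2},\qquad s=1+\sigma.$$
Here $\sigma^2$ is the variance of $\mu_0$, so Chebyshev's inequality gives $c_k=\Omega(1/s)$. Define $\tilde\sigma$ in the same way from the roots of $\tilde P$.

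The functions $z=\log Z$, $\tilde z=\log\tilde Z$ and $h=\tilde z-z$ are analytic in the strip $|\operatorname{Im}\beta|<\pi$, and $|h|\le\eta$ on $\mathbb R$.

**Proposition 14.** *We have $1+\tilde\sigma=\Theta(s)$. On any fixed compact subset of the strip, $|z''(\beta)|=O(s^2)$ and $|h(\beta)|=O(1+s^2|\beta|^2)$.*

*Proof.* We have $z''(\beta)=\frac14\sum_j\cosh^{-2}((\beta-\log r_j)/2)$. It follows that
$$|z''(t+i\theta)|\le\frac{\sigma^2e^{|t|}}{\cos^2(\theta/2)},\qquad z''(t)\ge\sigma^2e^{-|t|},$$
and likewise for $\tilde z$. Thus $\nabla^2z(0)=\Theta(\sigma^2)$ and $\nabla^2\tilde z(0)=\Theta(\tilde\sigma^2)$. These differ by at most $4\eta$, which proves $1+\tilde\sigma=\Theta(s)$.

Hence $z''$ and $h''$ are $O(s^2)$ on compact sets. By the mean value theorem, $|h'|\le2\eta s$ somewhere in $[0,1/s]$, so $|h'(0)|=O(s)$. Taylor's formula gives the bound on $h$. ∎

*Proof of Theorem 3(b).* Let $C$ be a large absolute constant. There are two cases.

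**Case 1: $s\ge C\sqrt M$.** Put $\rho=C\sqrt M/s\le1$. By Proposition 14, $|h|=O(M)$ on the disc $|\beta|\le\rho$. In a half-disc of radius $\rho$, the diameter has harmonic measure $1-\frac4\pi\arctan(|\theta|/\rho)$ at the point $i\theta$. This is at least $2/3$ for $|\theta|\le\rho/4$. The two-constants theorem therefore gives $|h(i\theta)|=O(M\eta^{2/3})$ in that range.

The product formula gives $|Z(i\theta)|\le e^{-\sigma^2(1-\cos\theta)}$, with the analogous bound for $\tilde Z(i\theta)/\tilde Z(0)$. Both $\sigma$ and $\tilde\sigma$ are $\Theta(s)$. So for large $C$, the range $\rho/4\le|\theta|\le\pi$ contributes $O(\eta/s)$ to $\int|\tilde Z(i\theta)-Z(i\theta)|\,d\theta$.

In the remaining range we write $\tilde Z-Z=Z\,(e^h-1)$, and get a contribution of $O(M\eta^{2/3}/s)$. Fourier inversion now gives $|\tilde c_k-c_k|/c_k=O(M\eta^{2/3})$, which suffices.

**Case 2: $s\le C\sqrt M$.** Now $|h|=O(M)$ on every fixed compact subset of the strip. For fixed $T\ge1$, consider the rectangle $|t|\le T$, $0\le\theta\le\pi-1/T$, and the harmonic function
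$$w_T(t+i\theta)=\cos\Bigl(\frac{\pi t}{2T}\Bigr)\,\frac{\sinh\bigl(\frac\pi{2T}(\pi-1/T-\theta)\bigr)}{\sinh\bigl(\frac\pi{2T}(\pi-1/T)\bigr)}.$$
It is at most $1$ on the base and vanishes on the other sides. By the maximum principle, $\log|h|\le O(\log M)-Mw_T$ on the rectangle. As $T\to\infty$, $w_T$ tends locally uniformly to $1-\theta/\pi$. So $D=\tilde P-P$ satisfies
$$|D(\lambda)|\le\eta^{\vartheta(\lambda)-o(1)}|P(\lambda)|\tag{9}$$
uniformly on each compact subset of $\mathbb C\setminus(-\infty,0]$.

Fix $\lambda_0$ on the unit circle, and take $\nu,\tau$ from Lemma 13. We claim that, on a fixed annulus containing the support of $\nu$,
$$\log|D(\lambda)|\le\log|P(\lambda^*)|-\bigl(\vartheta(\lambda)-\gamma-o(1)\bigr)M.\tag{10}$$
If $|\arg\lambda|\le\pi-\tau$, this follows from (9). Otherwise $\vartheta(\lambda)<\gamma$. Both $|P|$ and $|\tilde P|$ decrease as $|\arg\lambda|$ increases, so applying (9) at $\lambda^*$ gives $|D(\lambda)|\le|P(\lambda^*)|+|\tilde P(\lambda^*)|\le3|P(\lambda^*)|$. This proves (10).

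The right side of (10) is $O(M)$-Lipschitz in $\arg\lambda$. Indeed, $\partial_\theta\log|P(e^{t+i\theta})|=-\operatorname{Im}z'(t+i\theta)$ vanishes at $\theta=0$, and $z''=O(M)$ in the relevant range.

Lemma 13(c) gives $\int\log|P(\lambda^*)|\,d\nu\le\gamma\sigma^2\le\gamma C^2M$. Applying parts (a) and (b) to the polynomial $\lambda\mapsto D(e^{i\alpha}\lambda)$, we obtain
$$\log|D(e^{i\alpha}\lambda_0)|\le-\bigl(\tfrac12-(2+C^2)\gamma-O(|\alpha|)-o(1)\bigr)M,$$
where the implicit constant depends only on $\lambda_0$ and $\gamma$.

So for small $\eta$, we have $|D|\le\eta^{1/2-(3+C^2)\gamma}$ on a fixed open arc around $\lambda_0$. Finitely many such arcs cover the circle. By Cauchy's estimate, the same bound holds for $|\tilde c_k-c_k|$. Since $c_k=\Omega(M^{-1/2})$, the theorem follows. ∎

## 6 Lower bounds for count estimation

*Proof of Theorem 4.* Let $\eta=e^{-M}$. In each setting, we find $\eta$-twins on $\{0,\dots,n'\}$, with $n'\le\min\{n,e^{M/2}\}$, that have no valid answer to $P^{\delta,\varepsilon}_{\tt count}$ in common.

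In the general integer setting, take $n'=n$ and apply Theorem 2(a) with parameter $10^{-4}$. For large $n$, these vectors are $e^{-n}$-twins. The estimate at $k$ must be positive for $c$ and zero for $\tilde c$.

In the log-concave setting, take the twins of Section 3.2 with $n'=\lceil ML^5\rceil$, padded with zeros. In both instances, the central index has $\Delta\ge1/(n'+1)\ge\delta$. A common answer would force the two normalized counts there to have log-ratio at most $\log\frac{1+2\varepsilon}{1-2\varepsilon}\le4.1\varepsilon$. But their log-ratio is at least $(\pi B-\gamma)/L-\eta\ge0.87/L\ge4.35\varepsilon$, for a small fixed $\gamma$.

We give the algorithm a bound $q$ that is valid for both instances. The function $\sqrt{Q\tilde Q}$ is $\eta$-close for both, which proves the first claim.

The output of a TPA step from $\beta$ has distribution function $\alpha\mapsto Z(\alpha)/Z(\beta)$ on $[-\infty,\beta]$. For the two twins, the difference of these functions is a polynomial in $e^\alpha$ of degree at most $n'$, bounded in modulus by $2\eta$. It has at most $n'$ monotone pieces, so the two outputs have total variation distance at most $3n'\eta$.

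Suppose an algorithm takes $T$ steps in expectation on $c$. With probability at least $2/3-1/10$, it stops within $10T$ steps with an answer valid for $c$. On $\tilde c$, this event has probability at most $1/3$. Coupling the two runs gives $30Tn'\eta\ge1/5$, and so $T=\Omega(e^{M/2})$. ∎

*Proof of Theorem 5.* Here a weaker but explicit pair of twins is enough. For $n=3m$, define the integer vectors
$$c_x^\pm=2n^2\binom nx\pm(-1)^x4^m\binom m{x-m}.$$

Let $y_x=4^m\binom m{x-m}/\binom nx$. Since $\binom nx\ge\binom m{x-m}\binom{2m}m$, we have $y_x\le2m+1\le n$. So each $c_x^\pm$ is within a factor $1\pm\frac1{2n}$ of $2n^2\binom nx$. As $\binom nx^2\ge(1+\frac2n)^2\binom n{x-1}\binom n{x+1}$, both vectors are log-concave.

The numerators and the denominators of the $y_x$ both sum to $8^m$, so some $y_x$ is at least $1$. An estimate of that count with relative error $1/(10n^2)$ reveals the sign.

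On the other hand, $P^\pm(\lambda)=2n^2(1+\lambda)^n\pm(-4\lambda)^m(1-\lambda)^m$. With $t=|1-\lambda|/(1+\lambda)$, the second term has modulus at most $(t(1-t^2))^m\le2^{-m}$ times the first.

We hide the sign by the usual unique-certificate construction. Take a language in $(\mathsf{UP}\cap\mathsf{coUP})\setminus\mathsf{BPP}$. Each input has exactly one certificate $w\in\{0,1\}^m$, with $m$ polynomial in the input length, and $w$ reveals the answer $\pm$. Let $\Omega$ consist of the triples $(w,x,j)$ in which $w$ is the certificate and $1\le j\le c_x^\pm$. Set $H(w,x,j)=x$.

An FPRAS for the counts would decide the language. To approximate $Z$ within $e^{\pm\varepsilon}$, output $2n^2(1+\lambda)^n$ if $\varepsilon\ge2^{1-m}$. Otherwise, find $w$ by trying all $2^m\le2/\varepsilon$ strings, and compute $Z$ exactly. ∎

## Appendix A. Proofs for Bernstein's constant

**Proof of Lemma 6.** Let $p$ be a polynomial of degree at most $m$ that minimizes $e^*=\max\bigl||x|-p(x)\bigr|$ over the integers of $[-N,N]$. Then $|p|\le2N$ at these integers.

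Markov's inequality states that $\|p'\|\le(m^2/N)\|p\|$ in the uniform norm on $[-N,N]$. It follows that $\|p\|\le4N$ and $\|p'\|\le4m^2$. Every point of the interval is within $1/2$ of an integer, so
$$e^*\ge Ne_m-\tfrac12(1+4m^2)=(B-o(1))N/m.$$

By linear programming duality, there is a sequence $\nu$ on these integers that annihilates all polynomials of degree at most $m$, with $\sum_y|\nu_y|=2$ and $\sum_y|y|\nu_y=2e^*$. Since it annihilates constants, $\sum_y\nu_y^+=1$.

Set $\psi(x)=\frac12\sum_y|x-y|\nu_y$. This function is $1$-Lipschitz, with $\nabla^2\psi=\nu$ and $\psi(0)=e^*$. It vanishes for $|x|\ge N$ because $\nu$ annihilates linear functions. Every polynomial of degree at most $m-2$ is the second difference of one of degree at most $m$, so summation by parts gives (b). ∎

**Proof of Lemma 7.** Take $g$ from Section 2.1. By symmetrizing, we may assume that it is even and real on $\mathbb R$. It grows at most linearly on $\mathbb R$, so by the Paley–Wiener–Schwartz theorem its Fourier transform is supported in $[-1,1]$. Thus $f=|x|-g$ satisfies $|f|\le B$, and $\hat f(\xi)=-2/\xi^2$ for $|\xi|>1$.

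Let $\chi$ be the characteristic function of a smooth even probability density on $[-1,1]$, and put $f_s(x)=f(x)\chi(x/s)$. Then $|f_s|\le B$. Also $f_s$ decays rapidly, so $\hat f_s$ is smooth. For $|\xi|>1+1/s$, the value $\hat f_s(\xi)$ is an average of $-2/y^2$ over $|y-\xi|\le1/s$. It therefore equals $-2/\xi^2+O(s^{-1}|\xi|^{-3})$.

Let $\zeta$ be a smooth even cutoff that is $0$ for $|\xi|\le1+\gamma/2$ and $1$ for $|\xi|\ge1+\gamma$. Define $E$ by
$$\hat E=(1-\zeta)\hat f_s-2\zeta/\xi^2.$$
Then $\|\hat E-\hat f_s\|_1=O(1/s)$, so $|E|\le B+\gamma$ for large $s$. As $\hat E$ is integrable, $E$ is continuous and vanishes at infinity.

The function $\hat\varphi=1+\xi^2\hat E/2$ is smooth and supported in $|\xi|\le1+\gamma$, and $E''=2\delta_0-2\varphi$. Hence $E(x)=-2\int_{|x|}^\infty(y-|x|)\varphi(y)\,dy$, which gives the stated smoothness and decay.

Finally, replace $E(x)$ by $(1+\gamma)E(x/(1+\gamma))$. This moves the support of $\hat\varphi$ into $[-1,1]$, and the bound becomes $(1+\gamma)(B+\gamma)$. Starting from a smaller $\gamma$ completes the proof. ∎
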